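\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\barx}{\bar{x}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\blam}{\bar{\lambda}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\sm}{\mathsf{sm}}
\newcommand{\ri}{\mathsf{ri}\,}
\allowdisplaybreaks

\title{Divergence and Universality of the Multiplicative Gradient Method\\
for Infinite-Dimensional PET-Type Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

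\begin{document}
\maketitle

\begin{abstract}
On a finite PET-type problem, the multiplicative gradient (MG) method, also known as ML-EM or the Richardson--Lucy iteration, has objective gap at most $D_{\rm KL}(x^*,x^0)/(t+1)$, and its iterates converge. The first property does not depend on the dimension. We show that the second fails in infinite dimension: the iterates need not converge, even weakly, although the data are exact and the true image satisfies $x^*\le(1+\varepsilon)x^0$. This follows from a universality theorem. Any smooth curve of images that avoids a neighborhood of the true image, and along which the Kullback--Leibler divergence from it does not increase, is traced for all time and to any accuracy by an orbit of the MG method. We also construct a problem with a unique optimal solution, dominated by a multiple of $x^0$, from which every iterate has $\ell_1$-distance at least $2-\varepsilon$.
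\end{abstract}

\section{Introduction}

Let $I$ (the voxels) and $J$ (the bins) be finite or countable sets, and let $\Delta_I$ be the set of probability vectors on $I$. We study the problem
\begin{equation}
f^*:={\max}_{x\in\Delta_I}\;\Big\{f(x):=\textstyle\sum_{j\in J}p_j\ln\big((Ax)_j/p_j\big)\Big\}. \tag{P}\label{eq:P}
\end{equation}
Here $p\in\Delta_J$ is positive, and $A=(a_{ji})$ is a nonnegative matrix whose column sums lie in $(0,1]$. The division by $p_j$ only shifts the usual objective, and makes the series well defined in $[-\infty,0]$. A voxel is \emph{lossless} if its column sums to one, and \emph{lossy} otherwise. We say that the data are \emph{exact} if $p=Ax^*$ for some $x^*\in\Delta_I$. In that case $f^*=0$, the optimal set is $\calX^*=\{x\in\Delta_I:Ax=p\}$, and all its points vanish on the lossy voxels. Every instance in this paper has exact data.

\subsection{Applications}

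In positron emission tomography (PET), $x_i$ is the activity of voxel $i$, $a_{ji}$ is the probability that an emission from voxel $i$ is recorded in bin $j$, and $p_j$ is the frequency of bin $j$~\cite{SV82,VSK85}. (To make $A$ column-stochastic, assign the missing probability of the lossy voxels to one extra bin with frequency zero.) The same problem arises in deblurring~\cite{Ric72,Luc74} and in the estimation of mixing distributions~\cite{VL93}. In these applications the unknown is a function, and the finite problem discretizes an integral equation
\begin{equation}
\textstyle\int k(s,\omega)\,x(\omega)\,d\omega=p(s),\qquad k\ge0,\qquad \int k(s,\omega)\,ds=1. \label{eq:IE}
\end{equation}

\subsection{The Multiplicative Gradient (MG) Method}

Write $\rho_j(x):=p_j/(Ax)_j$ and $g(x):=A^\top\rho(x)=\nabla f(x)$. From a positive $x^0\in\Delta_I$, the MG method generates
\begin{equation}
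x^{t+1}:=\calM x^t,\qquad\mbox{where}\quad(\calM x)_i:=x_i\,g_i(x). \label{eq:MG}
\end{equation}
For~\eqref{eq:IE}, sums are replaced by integrals. Let $D$ denote the Kullback--Leibler (KL) divergence. The analysis of Zhao~\cite{Zhao21} rests on the inequality
\begin{equation}
D(x^*,x^{t+1})\le D(x^*,x^t)-\big(f^*-f(x^t)\big),\qquad\forall\,x^*\in\calX^*; \label{eq:fejer}
\end{equation}
see also~\cite{CT84,Ius92}. For finite problems, three conclusions are drawn in~\cite{Zhao21}:
\begin{enumerate}[label=(C\arabic*)]
\item $f^*-f(x^t)\le D(x^*,x^0)/(t+1)$;\label{C1}
\item $x^t$ converges to a point of $\calX^*$;\label{C2}
\item the distance from $x^t$ to $\calX^*$ is $O(1/\sqrt t)$.\label{C3}
\end{enumerate}

\subsection{Motivation}

The bound~\ref{C1} is dimension-free, and holds for measures as well~\cite{AKL22}. It has been extended to other objectives and cones~\cite{Zhao22,CL26}. However, it concerns the fit to the data, whereas the output of a reconstruction is the image $x^t$. The proofs of~\ref{C2} and~\ref{C3} use compactness of the simplex and a Hoffman constant, and neither is available for~\eqref{eq:IE}. This leaves a basic question: \emph{if $D(x^*,x^0)<\infty$ for some $x^*\in\calX^*$, must the iterates converge?}

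The infinite-dimensional iteration has been studied since the 1980s~\cite{MS87,VL93,REI07,CMW17}; see the survey~\cite{CKR18}. The results include monotonicity properties, convergence of the objective, and convergence statements under further hypotheses on the iterates. The analyses in~\cite{MS87,REI07} take the kernel to be bounded away from zero, which is unrealistic for PET. Pouchol and Verdier~\cite{PV19} remove this assumption when there are finitely many bins, and study cluster points. To our knowledge, the question above has remained undecided, even for exact data and a bounded true image.

In Hilbert space, inequalities like~\eqref{eq:fejer} do not force convergence in norm, by the examples of Baillon~\cite{Bai78}, G\"uler~\cite{Gul91} and Hundal~\cite{Hun04}. Weak convergence does hold in those examples. We borrow from them the idea of covering an infinite distance by short steps of summable cost. Bolte and Pauwels~\cite{BP22} make mirror descent diverge by designing the reference function. For the MG method, both the geometry and the form of the objective are fixed, and only the data can be designed.

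\subsection{Contributions}

\begin{enumerate}[label=\roman*)]
\item We answer the question in the negative. The iterates can fail to converge, even weakly, with exact data and $x^*\le(1+\varepsilon)x^0$ (Corollary~\ref{cor:div}). For~\eqref{eq:IE}, this happens with the constant starting image, a bounded kernel and a bounded true image.
\item We prove that the MG method can trace any smooth curve of images that obeys the monotonicity in~\eqref{eq:fejer} for a single true image and stays away from that image (Theorem~\ref{thm:univ}). In particular, the iterates can display any prescribed infinite sequence of images, in order.
\item We show that uniqueness of the optimal solution does not help. The distance to $\calX^*=\{x^*\}$ can stay arbitrarily close to the diameter of the simplex (Theorem~\ref{thm:unique}). Thus~\ref{C3} fails even without its rate.
\end{enumerate}
Our matrices are built for the purpose and have zero entries. We make no claim about kernels bounded away from zero, or about a particular operator such as the Radon transform.

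\section{Orbits of the MG Method}\label{sec:orbits}

For nonnegative vectors, put $D(y,x):=\sum_i\big(y_i\ln(y_i/x_i)-y_i+x_i\big)$, with the usual conventions at zero. Every summand is nonnegative, and Pinsker's inequality gives $\norm{y-x}_1^2\le2\max\{\norm{x}_1,\norm{y}_1\}D(y,x)$. We write $\Delta_n:=\Delta_{\{1,\dots,n\}}$. A vector on a subset of the voxels is extended by zero whenever necessary.

\begin{theorem}\label{thm:univ}
Let $u^*\in\Delta_n$, and let $\gamma:[0,\infty)\to\ri\Delta_n$ be a $C^1$ curve such that $\inf_\tau\norm{\gamma(\tau)-u^*}_2>0$ and $\tau\mapsto D(u^*,\gamma(\tau))$ is non-increasing. For every $\varepsilon>0$ there are an instance of~\eqref{eq:P} with $I=\{1,2,\dots\}$ and exact data $p=Ax^*$, and a positive $x^0\in\Delta_I$, such that:
\begin{enumerate}[label=(\roman*)]
\item $\norm{x^*-u^*}_1\le\varepsilon$ and $x^*\le(1+\varepsilon)\big(\max_{i\le n}u^*_i/\gamma_i(0)\big)\,x^0$;
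\item $\norm{x^t-\gamma(\tau_t)}_1\le\varepsilon$ for all $t\ge0$, where $\tau_0=0$, $0\le\tau_{t+1}-\tau_t\le\varepsilon$ and $\tau_t\to\infty$.
\end{enumerate}
\end{theorem}

We first record what this implies for convergence.

\begin{corollary}\label{cor:div}
Let $\varepsilon>0$.
\begin{enumerate}[label=(\roman*)]
\item There is an instance with exact data and $x^*\le(1+\varepsilon)x^0$ on which the first coordinate of $x^t$ has no limit.
\item For any sequence $u^1,u^2,\ldots\in\Delta_n$, there are an instance with exact data and $\sup_ix^*_i/x^0_i<\infty$, and times $t_1<t_2<\cdots$, such that $\norm{x^{t_k}-u^k}_1\le\varepsilon$ for all $k$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), let $u^*$ be the center of $\Delta_3$, and let $\gamma$ run periodically around a small level curve of $D(u^*,\cdot)$. For (ii), let $u^*$ be the last vertex of $\Delta_{n+1}$. Let $\gamma_{n+1}$ be a small constant, so that $D(u^*,\gamma(\tau))$ is constant, and let $\gamma$ rest near $u^k$ during $[2k,2k+1]$. In both cases, apply Theorem~\ref{thm:univ} with sufficiently high accuracy.
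\end{proof}

\begin{remark}
These examples are also instances of~\eqref{eq:IE}. Split $[0,1]$ into intervals $\Omega_i$ of length $x^0_i$. Give each bin, including the extra one, a unit interval $S_j$, and put $k:=a_{ji}\le1$ on $S_j\times\Omega_i$. Starting from the constant image, the $t$-th iterate equals $x^t_i/x^0_i$ on $\Omega_i$. In Corollary~\ref{cor:div}(i) the true image is at most $1+\varepsilon$, and yet the iterates converge neither weakly in $L^1$ nor weakly as measures.
\end{remark}

\begin{remark}
Stopping the construction after finitely many stages gives finite instances with $D(x^*,x^0)\le\varepsilon$ whose iterates circle a fixed closed curve as often as we like. So the quantity that controls~\ref{C1} gives no bound on the length of the orbit or on its number of oscillations.
\end{remark}

We build the instance in Theorem~\ref{thm:univ} as a limit of finite ones, and regard $x^0$ and $x^*$ as part of an instance. Scaling $p$ scales $x^1,x^2,\dots$ by the same factor, and scaling $x^0$ does not affect them. We therefore postpone normalization to the end, and work with
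\begin{equation}
\delta(x):=D(p,Ax)+\norm{x}_1-\norm{Ax}_1,\qquad\calX^*:=\{x\ge0:\delta(x)=0\}. \label{eq:delta}
\end{equation}
Thus $\calX^*$ consists of the nonnegative solutions of $Ax=p$ that vanish on the lossy voxels. The function $\delta$ is convex, $\nabla\delta=\one-g$, and $\delta=f^*-f$ in the normalized case.

\begin{lemma}[cf.~\cite{Cov84,Zhao21}]\label{lem:known}
On a finite instance with exact data:
\begin{enumerate}[label=(\roman*)]
\item $D(x,x^t)$ is non-increasing in $t$ for every $x\in\calX^*$;
\item $\delta(x)-\delta(\calM x)\ge D(\calM x,x)$ whenever $x\ge0$ and $Ax>0$;
\item $x^t$ converges to some $\barx\in\calX^*$;
\item on bounded sets of $x\ge0$, the distance from $x$ to $\calX^*$ is $O(\sqrt{\delta(x)})$.
\end{enumerate}
\end{lemma}

Parts (i)--(iii) are in~\cite[Section~2]{Zhao21}; they carry over to unnormalized vectors because $\norm{\calM x}_1=\norm{p}_1$. Part (iv) follows from~\eqref{eq:delta}, Pinsker's inequality and Hoffman's lemma~\cite{Hof52}, much as in~\cite[Section~3]{Zhao21}.

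Call a finite instance \emph{regular} if $\barx$ is positive on the set $L$ of lossless voxels. For a regular instance and $\Xi\in\R^I$, define
\begin{equation*}
X(\Xi):={\arg\min}_{x\in\calX^*}\;\big\{D(x,\barx)-\ip{\Xi}{x}\big\}.
\end{equation*}
This is an entropic projection in the sense of Csisz\'ar~\cite{Csi75}, and $X(0)=\barx$. Since the entropy has infinite slope at zero, $X(\Xi)$ is positive on $L$. With $A_L$ the submatrix of lossless columns, its optimality condition is
\begin{equation}
\big(\ln X(\Xi)-\ln\barx-\Xi\big)_L\ \perp\ \ker A_L. \label{eq:foc}
\end{equation}
Hence $X$ is smooth, by the implicit function theorem, and
\begin{equation}
D(x,X(\Xi))=D(x,\barx)-\ip{\Xi}{x}+\mbox{const},\qquad\forall\,x\in\calX^*. \label{eq:pyth}
\end{equation}

The next lemma says that a weak force moves the iterates along $\calX^*$ according to $X$. It is a discrete version of a familiar reduction to a manifold of equilibria (see, e.g.,~\cite{Kat91}), and is proved in Appendix~\ref{app}.

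\begin{lemma}\label{lem:slow}
On a regular instance, $\norm{x^t-\barx}_1$ decays geometrically. Moreover, for any $B,\varepsilon>0$, the following holds for all sufficiently small $w>0$. Let $T\le B/w$, and let $\tx^0,\dots,\tx^T\ge0$ satisfy
\begin{equation*}
\norm{\tx^0-x^0}_1\le Bw,\qquad\tx^{t+1}_i=\tx^t_i\big(g_i(\tx^t)+\xi^t_i\big),\qquad\norm{\xi^t}_\infty\le Bw\qquad(t<T).
\end{equation*}
Then, with $\Xi^t:=\sum_{k<t}\xi^k$, we have $\norm{\tx^t-x^t-(X(\Xi^t)-\barx)}_1\le\varepsilon$ for all $t\le T$.
\end{lemma}

A regular instance is \emph{admissible} if it comes with a set $V\subseteq L$ of \emph{visible} voxels and a \emph{base bin} $0$ such that $x\mapsto x_V$ maps $\calX^*$ onto $\Delta_V$, $a_{0i}=p_0$ for $i\in V$, and $a_{0i}=0$ for $i\in L\setminus V$. We then write $u^*:=x^*_V$. Let $h(u):=\sum_iu_i\ln u_i$. A \emph{description} of the instance is a pair $(\alpha,R)$, with $\alpha\in\R^V$ and $R:\calX^*\to\R$, such that
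\begin{equation}
D(x,\barx)=h(x_V)-\ip{\alpha}{x_V}+R(x)+\mbox{const},\qquad\forall\,x\in\calX^*. \label{eq:desc}
\end{equation}
The remainder $R$ measures the influence of the hidden voxels. Given a description, put
\begin{equation*}
\Phi(\beta):=h(u^*)+{\max}_{x\in\calX^*}\big\{\ip{\beta}{x_V-u^*}-h(x_V)-R(x)\big\},\qquad\beta\in\R^V.
\end{equation*}
The maximizer is $X(\beta-\alpha)$. So $\Phi$ is smooth and $\nabla\Phi(\beta)=U(\beta)-u^*$, where $U(\beta):=X(\beta-\alpha)_V$. Let $\sm(\beta)\in\Delta_V$ be proportional to $(e^{\beta_i})_{i\in V}$. Since $h(u)-\ip{\beta}{u}=D(u,\sm(\beta))-\ln\sum_ie^{\beta_i}$ on $\Delta_V$, the bound $|R|\le r$ implies
\begin{equation}
|\Phi(\beta)-D(u^*,\sm(\beta))|\le r,\quad\norm{U(\beta)-\sm(\beta)}_1\le2\sqrt r,\quad|D(x,\barx)-D(x_V,\sm(\alpha))|\le2r \label{eq:close}
\end{equation}
for all $\beta$ and all $x\in\calX^*$. The following proposition is the main step. It says that, after the iterates have nearly converged, a negligible addition to the instance can move them along any descent path of $\Phi$.

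\begin{prop}\label{prop:move}
Consider an admissible instance with description $(\alpha,R)$. Let $\pi:[0,1]\to\R^V$ be a $C^1$ path with $\pi(0)=\alpha$ and $(\Phi\circ\pi)'<0$ on $[0,1]$, and put $Y(s):=X(\pi(s)-\alpha)$. For every $\varepsilon>0$, by adding finitely many voxels and bins and scaling down the base bin, one obtains an admissible instance (marked by $+$) with the same $V$ such that:
\begin{enumerate}[label=(\alph*)]
\item The vectors $p$, $x^0$, $x^*$ and each old column of $A$ change by at most $\varepsilon$ in $\ell_1$. Both $x^0$ and $x^*$ are unchanged on the old voxels, and $x_+^*\le x_+^0$ on the new ones.
\item Deleting the new coordinates maps $\calX^*_+$ onto $\calX^*$. The new instance has a description $(\pi(1),R_+)$ with $|R_+(x_+)-R(x)|\le\varepsilon$ whenever $x_+$ is mapped to $x$.
\item There is a non-decreasing sequence $s_t\in[0,1]$, with increments at most $\varepsilon$, equal to $0$ for $t\le1/\varepsilon$ and to $1$ for large $t$, such that
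\begin{equation*}
\norm{x_+^t-x^t-(Y(s_t)-\barx)}_1\le\varepsilon,\qquad\forall\,t\ge0.
\end{equation*}
\end{enumerate}
\end{prop}

We prove Proposition~\ref{prop:move} in Section~\ref{sec:gadget}. One more lemma lets us pass to the limit.

\begin{lemma}\label{lem:limit}
Consider finite instances with exact data and increasing index sets. Suppose that $p$, $x^0$, $x^*$ and every column of $A$ converge in $\ell_1$, that the limits of $p$ and $x^0$ are positive, and that the limiting columns are nonzero. Then the limiting instance has exact data, and for each $t$ the $t$-th iterates converge in $\ell_1$ to its $t$-th iterate.
\end{lemma}

\begin{proof}
The relations $Ax^*=p$ and $\norm{x^*}_1=\norm{p}_1$ pass to the limit. Suppose that the $t$-th iterates converge in $\ell_1$ to a positive vector. Then each $(Ax^t)_j$ has a positive limit, so the arrays $p_ja_{ji}x^t_i/(Ax^t)_j$ converge entrywise. Their total masses $\norm{p}_1$ converge to the mass of the limiting array. By Scheff\'e's lemma the arrays converge in $\ell_1$, and summing over $j$ proves the claim for $t+1$.
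\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Let $\varrho:=\inf_\tau\norm{\gamma(\tau)-u^*}_2$. Fix a small $r>0$ with $6\sqrt r<\varrho^2$, and positive numbers $r_k$ with $\sum_{k\ge0}r_k\le r$. Put
\[
\beta(\tau,\sigma):=\ln\gamma(\tau)+\sigma\,(u^*-\gamma(\tau)),\qquad|\sigma|\le\sqrt r.
\]
Consider any admissible instance with $V=\{1,\dots,n\}$, $x^*_V=u^*$ and $|R|\le r$. The map $\sm$ is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$, so~\eqref{eq:close} gives
\begin{equation}
\norm{U(\beta(\tau,\sigma))-\gamma(\tau)}_1\le3\sqrt r,\qquad\mbox{and hence}\qquad\partial_\sigma\Phi(\beta(\tau,\sigma))\le-\varrho^2+3\sqrt r\le-\varrho^2/2. \label{eq:tube}
\end{equation}
Call $\Phi(\beta(\tau,\sigma))-D(u^*,\gamma(\tau))$ the \emph{offset}. It lies in $[-r,r]$ at $\sigma=0$. By~\eqref{eq:tube}, for each $\tau$ it takes every value in $[-2r,2r]$ at exactly one $\sigma\in(-\sqrt r,\sqrt r)$.

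We construct admissible instances indexed by $k\ge0$. Instance $k$ will have $|R|\le\sum_{l<k}r_l$ and $\alpha=\beta(k,\sigma_k)$, with an offset $o_k$ satisfying $|o_k|\le2\sum_{l<k}r_l$. Instance $0$ has $n$ voxels, a single bin with $a_{0i}=p_0=1$, $x^*=u^*$ and $x^0=\gamma(0)$. Its iterates are constant, and we take $\sigma_0=0$ and $R=0$.

Given instance $k$, define $\sigma(s)$ for $s\in[0,1]$ by requiring that $\pi(s):=\beta(k+s,\sigma(s))$ have offset $o_k-r_ks$. The path $\pi$ is $C^1$ by the implicit function theorem. It starts at $\alpha$, and $(\Phi\circ\pi)'\le-r_k$ by the hypothesis on $\gamma$. Apply Proposition~\ref{prop:move} to obtain instance $k+1$, a path $Y_k$ and a sequence $s^k_t$. We use an accuracy $\varepsilon_k\le r_k$ so small that $s^{k-1}_t$ (if $k\ge1$) reaches $1$ before time $1/\varepsilon_k$. By (b), $\Phi$ changes by at most $r_k$, so $|o_{k+1}|\le|o_k|+2r_k$. This completes the induction.

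By (a), Lemma~\ref{lem:limit} applies. Let $x^t$ denote the iterates of the limiting instance, and put $\tau_t:=\sum_ks^k_t$. Let $\barx_k$ be the limit point of instance $k$. Then $Y_k(0)=\barx_k$, and letting $t\to\infty$ in (c) gives $\norm{Y_k(1)-\barx_{k+1}}_1\le r_k$. For each $t$ there is a $k$ with $s^l_t=1$ for $l<k$ and $s^l_t=0$ for $l>k$. Summing (c) over all stages, we get $\norm{x^t-Y_k(s^k_t)}_1\le2r$. The point $Y_k(s^k_t)$ has mass at most $r$ outside $V$, and its visible part satisfies~\eqref{eq:tube}. Therefore $\norm{x^t-\gamma(\tau_t)}_1\le3r+3\sqrt r$.

Finally, $x^*\le x^0$ outside $V$, and the masses of $p$, $x^*$ and $x^0$ lie in $[1,1+r]$. After normalization, both claims hold if $r$ is small enough.
\end{proof}

\section{Proof of Proposition~\ref{prop:move}}\label{sec:gadget}

It suffices to treat a segment $\pi$ with $\ip{\nabla\Phi(\pi(1))}{\pi(1)-\pi(0)}<0$. Indeed, every edge of a sufficiently fine polygon inscribed in a general $\pi$ has this property. By (a), (b),~\eqref{eq:pyth} and Pinsker's inequality, an extension of accuracy $\varepsilon$ changes the map $\beta\mapsto X(\beta-\alpha)$, and hence $\nabla\Phi$, by $O(\sqrt\varepsilon)$ uniformly. So we can handle the edges one after another, with accuracies so small that the remaining strict inequalities persist and each move begins after the previous one has ended.

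Adding a multiple of $\one$ to $\beta$ changes neither $\Phi(\beta)$ nor $X(\beta-\alpha)$. We may thus assume that
\[
\pi(s)=\alpha+s\blam d,\qquad\blam>0,\qquad\norm{d}_\infty=1/2,\qquad\ip{d}{u^*}=0.
\]
Put $\mu(\lambda):=-\ip{d}{X(\lambda d)}$, so that $\mu\le1/2$ and, by hypothesis, $\mu(\blam)>0$. Differentiating~\eqref{eq:foc} in $\lambda$ gives $\mu'=-\sum_{i\in L}(X_i')^2/X_i$. This can vanish only if $d\perp\ker A_L$, which is false because $\ip{d}{x}$ is not constant on $\calX^*$. Hence $\mu'<0$ everywhere.

The construction has a large integer parameter $K$ and a small parameter $w$, chosen in this order. Below, $c,C>0$ and the constants in $O(\cdot)$ are independent of both, and $o(1)$ refers to $w\to0$ with $K$ fixed. Set
\[
\kappa:=K^{-8},\qquad\eta:=K^{-1/2},\qquad\lambda_2:=\blam-2\eta,\qquad\theta_k:=1-\mu(\lambda_k)\quad(k=1,2),
\]
where $\lambda_1\in(0,\blam)$ is fixed in Step~3, independently of $K$ and $w$.

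\paragraph{The new voxels and bins.}
We add six voxels, and write their masses as $2wv$, $wz_1$, $wz_2$, $wb_1$, $wb_2$ and $wq$. With $u:=x_V$, put $\ell_\pm:=\ip{\one\pm d}{u}$. We add five bins, where bin $k$ has fitted value $wy_k$ and datum $wP_k$ as in Table~\ref{tab}. We also multiply the base row and $p_0$ by $1-2w/p_0$, which does not change $\rho_0$.

\begin{table}[h]\centering\renewcommand{\arraystretch}{1.25}
\caption{The five new bins, in units of $w$.}\label{tab}
\begin{tabular}{|c|l|l|}\hline
$k$&$y_k$&$P_k$\\\hline
1&$(1-2K^{-2})\ell_++v+z_1$&$K-2K^{-2}$\\
2&$\ell_-+v+(1-\kappa)z_2$&$K$\\
3&$K^{-2}\ell_++\theta_1b_1$&$K^{-2}$\\
4&$K^{-2}\ell_++\theta_2b_2$&$K^{-2}$\\
5&$q+K^{-5}b_1+K^{-10}b_2+\kappa z_2$&$4\kappa$\\\hline
\end{tabular}
\end{table}

Each visible column loses $2w$ and gains $2w$, so it stays lossless. The voxels $v,z_1,z_2,q$ are lossless, and $b_1,b_2$ are lossy for large $K$. We extend $x^*$ by $v=K-1$, $q=4\kappa$ and $z_1=z_2=b_1=b_2=0$, which fits all five bins. We extend $x^0$ by
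\[
v=K-1,\qquad q=4\kappa,\qquad z_1=\exp\big(-(\blam/2+\eta)/w\big),\qquad z_2=\kappa,\qquad b_1=b_2=K^{-2}.
\]
Part (a) now holds for small $w$. The points of $\calX^*_+$ are the nonnegative extensions of points $x\in\calX^*$ with $b_1=b_2=0$ and
\begin{equation}
q=\kappa(4-z_2),\quad v=K-1+\ip{d}{u}-(1-\kappa)z_2,\quad z_1=(1-\kappa)z_2-(2-2K^{-2})\ip{d}{u}. \label{eq:lift}
\end{equation}
All of them have $z_1,z_2\le5$, $v\le K$ and $q\le4\kappa$. For every $x\in\calX^*$, the choice $z_2=2$ gives an extension with $v,z_1,z_2,q>0$.

Here is the purpose of the construction. Bins 1 and 2 push the visible voxels in direction $d$. Once $z_1$ and $z_2$ are both present, they absorb any discrepancy in these bins, and the push is switched off for good. The voxel $z_1$ is timed to appear when the move is complete. However, the push makes $z_2$ exponentially small. Bin 5 restores $z_2$, provided that the other voxels in that bin are nearly absent. To arrange this, $b_1$ first drives out $q$, then $b_2$ occupies bin 5 while $b_1$ decays, and finally $b_2$ decays.

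With $\rho_k:=P_k/y_k$, the MG update of the new voxels is
\begin{equation}
\begin{gathered}
v\leftarrow v(\rho_1+\rho_2)/2,\qquad z_1\leftarrow z_1\rho_1,\qquad z_2\leftarrow z_2\big((1-\kappa)\rho_2+\kappa\rho_5\big),\\
b_1\leftarrow b_1(\theta_1\rho_3+K^{-5}\rho_5),\qquad b_2\leftarrow b_2(\theta_2\rho_4+K^{-10}\rho_5),\qquad q\leftarrow q\rho_5.
\end{gathered}\label{eq:new}
\end{equation}
The four terms that contain $\rho_5$ add up to $4\kappa$. In particular, $q\le4\kappa$ and $b_1,b_2\le1$ at all times. Also $y_5\ge4\kappa K^{-10}$ at all times, that is,
\begin{equation}
\rho_5\le K^{10}. \label{eq:rho5}
\end{equation}

\paragraph{Step 1: the old voxels.}
The old coordinates $\tx^t$ of $x^t_+$ follow the recursion in Lemma~\ref{lem:slow}, with
\[
\xi_i=-2w\rho_0\frac{a_{0i}}{p_0}+w\,\one_{i\in V}\Big[(1+d_i)\hat\rho+(1-d_i)\rho_2\Big],\qquad\hat\rho:=(1-2K^{-2})\rho_1+K^{-2}(\rho_3+\rho_4).
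\]
Define $\lambda^0:=0$ and $\lambda^{t+1}:=\lambda^t+w(\hat\rho^t-\rho^t_2)$. On $L$, the vector $\Xi^t$ differs from $\lambda^td$ by a multiple of $\one_V$, so $X(\Xi^t)=X(\lambda^td)$.

We have $\norm{\xi^t}_\infty\le CKw/\norm{\tx^t_V}_1$. The unperturbed iterates satisfy $\inf_t\norm{x^t_V}_1>0$, and the visible coordinates of $X(\Xi)-\barx$ sum to zero. By induction on $t$, Lemma~\ref{lem:slow} therefore gives $\norm{\tx^t_V}_1\ge c$ and
\begin{equation}
\tx^t=x^t+X(\lambda^td)-\barx+o(1)\qquad\mbox{uniformly for }t\le K^2/w. \label{eq:track}
\end{equation}
In this range $\rho_3,\rho_4\le C$. Since $x^t\to\barx$ geometrically, we also get
\begin{equation}
\ell_\pm^t=1\mp\mu(\lambda^t)+O(K^{-2})\qquad\mbox{for }K\le t\le K^2/w. \label{eq:ell}
\end{equation}
Let $T$ be the first time with $\lambda^t\ge\blam$, or $\lfloor K^2/w\rfloor$ if that is earlier. Steps 2 and 3 concern $t\le T$.

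\paragraph{Step 2: bins 1 and 2.}
Suppose that $z_1,z_2\le1/K$ up to the current time; we verify this by induction below. Then $0\le y_k-v\le C$ for $k=1,2$. The update of $v$ can be written as
\[
v\leftarrow\tfrac12(P_1+P_2)-\tfrac12\big[\rho_1(y_1-v)+\rho_2(y_2-v)\big].
\]
If $v\ge K/2$, then $\rho_1,\rho_2\le2$, and the next value of $v$ is $K+O(1)$. So $v=K+O(1)$ and $\rho_1,\rho_2=1+O(1/K)$ throughout. Inserting this and~\eqref{eq:ell} in the same formula gives $v^t=K-1+O(1/K)$ for $t>K$. Consequently, for $t>K$,
\begin{equation}
\rho_1^t=1+\frac{\mu(\lambda^t)}K+O(K^{-2}),\quad\rho_2^t=1-\frac{\mu(\lambda^t)}K+O(K^{-2}),\quad\lambda^{t+1}-\lambda^t=\frac{2w}K\big(\mu(\lambda^t)+O(K^{-1})\big). \label{eq:speed}
\end{equation}
We have $\lambda^t=o(1)$ for $t\le K+1$, and $\mu(\blam)\le\mu(\lambda^t)\le1/2$ for $t<T$. Therefore
\begin{equation}
\mbox{$\lambda^t$ crosses a fixed subinterval of $[0,\blam]$ of length $a$ in between $caK/w$ and $CaK/w$ steps.} \label{eq:clock}
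\end{equation}
In particular, $T\le CK/w$ and $\lambda^T=\blam+o(1)$.

By~\eqref{eq:new}, $z_2^{t+1}\le\rho_2^tz_2^t+4\kappa$. Here $\rho^t_2\le1+C/K$ for $t\le K$, and $\rho^t_2\le1-c/K$ afterwards. Hence $z^t_2=O(K\kappa)$. By~\eqref{eq:speed}, $w\ln\rho^t_1=\frac12(\lambda^{t+1}-\lambda^t)(1+O(1/K))$ for $t>K$, so
\[
w\ln z_1^t=\tfrac12(\lambda^t-\blam)-\eta+O(1/K).
\]
Both $z_1$ and $z_2$ are thus far below $1/K$, which closes the induction. Since each step multiplies $z_2$ by at least $1-C/K$, we also obtain
\begin{equation}
w\ln(1/z_1^T)=O(\eta),\qquad z_2^t\ge\kappa\,e^{-C/w}\quad(t\le T). \label{eq:z}
\end{equation}

\paragraph{Step 3: bin 5 restores $z_2$.}
We claim that
\begin{equation}
z_2^T\ge2\kappa. \label{eq:restored}
\end{equation}
Let $k\in\{1,2\}$ and $t>K$. While $\lambda^t\le\lambda_k-\eta$, we have $\ell^t_+\le\theta_k-c\eta$, by~\eqref{eq:ell} and $\mu'<0$. So
\[
b^{t+1}_k\ge\frac{\theta_kb^t_k}{\theta_k-c\eta+K^2b^t_k}.
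\]
The right side increases with $b^t_k$, and is at least $(1+c\eta/2)b^t_k$ when $K^2b^t_k\le c\eta/2$. Hence, after a number of steps that is bounded independently of $w$,
\begin{equation}
b^t_k\ge cK^{-5/2}\qquad\mbox{as long as }\lambda^t\le\lambda_k-\eta. \label{eq:b}
\end{equation}

\emph{The voxel $q$ disappears.} While~\eqref{eq:b} holds for $k=1$, we have $\rho_5\le4\kappa K^5/b_1\le C\eta\le K^{-1/3}$. At all other times we use~\eqref{eq:rho5}. By~\eqref{eq:clock}, whenever $\lambda^t\ge\lambda_1$,
\[
w\ln q^t\le K\ln K\,\big(-c(\lambda_1-\eta)+C(\blam-\lambda_1+\eta)\big)+o(1).
\]
These constants come from~\eqref{eq:clock} and do not depend on $\lambda_1$. Fix $\lambda_1$ so close to $\blam$ that $C(\blam-\lambda_1)<c\lambda_1$. Then, for large $K$, we have $q^t\le e^{-1/w}$ whenever $\lambda^t\ge\lambda_1$.

\emph{The voxel $b_1$ disappears.} Let $\lambda_1\le\lambda^t\le\lambda_2-\eta$. By~\eqref{eq:b} for $k=2$, we have $K^{-5}\rho_5\le4\kappa K^5/b_2\le C\eta$. By~\eqref{eq:ell}, $\theta_1\rho_3\le\theta_1/\ell_+\le1-c(\lambda^t-\lambda_1)+O(K^{-2})$. So each such step multiplies $b_1$ by at most $1-c(\lambda^t-\lambda_1)+C\eta$. By~\eqref{eq:clock}, these steps together decrease $w\ln b_1$ by at least $cK$. At most $C\sqrt K/w$ steps remain, and by~\eqref{eq:rho5} they increase $w\ln b_1$ by at most $C\sqrt K\ln K$. Hence $b^t_1\le e^{-1/w}$ whenever $\lambda^t\ge\lambda_2$.

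\emph{The voxel $b_2$ makes way for $z_2$.} Let $\lambda^t\ge\lambda_2+\eta=\blam-\eta$. Now $b_2^{t+1}\le(1-c\eta)b_2^t+4\kappa$. After a further number of steps bounded independently of $w$, we have $b_2\le C\kappa\sqrt K$, and therefore $y_5\le\kappa(K^{-9}+z_2)$. From then on,
\[
z_2^{t+1}\ge\frac{4\kappa z_2^t}{K^{-9}+z_2^t}\ge\min\{2Kz^t_2,\,2\kappa\}.
\]
By~\eqref{eq:clock}, this holds during the last $c\sqrt K/w$ steps. For large $K$ this growth overcomes the factor $e^{-C/w}$ in~\eqref{eq:z}, which proves~\eqref{eq:restored}.

\paragraph{Step 4: the iterates stop moving.}
Let $x_+\in\calX^*_+$ extend $x\in\calX^*$. We estimate $D(x_+,x_+^T)$ voxel by voxel, using the bounds after~\eqref{eq:lift}. The voxels $v,b_1,b_2$ contribute $o(1)$, and so does $z_2$ by~\eqref{eq:restored}. The voxel $z_1$ contributes $O(\eta)$ by~\eqref{eq:z}. Since $y_5\le1$, we have $\rho_5\ge\kappa$ and $w\ln(1/q^T)=O(K\ln K)$, so $q$ contributes $O(\kappa K\ln K)$. By~\eqref{eq:track}, $\tx^T=X(\blam d)+o(1)$, and $X(\blam d)=Y(1)$ is positive on $L$. So the old voxels contribute $D(x,Y(1))+o(1)$. All these estimates are uniform in $x_+$, and Lemma~\ref{lem:known}(i) gives
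\begin{equation}
D(x_+,x_+^t)\le D(x,Y(1))+O(\eta),\qquad\forall\,t\ge T. \label{eq:freeze}
\end{equation}
By lower semicontinuity, the same bound holds with the limit $\barx_+$ in place of $x^t_+$.

Apply~\eqref{eq:freeze} to $x=Y(1)$ and its extension with $z_2=2$. This extension is positive on all lossless voxels, and its divergence from $\barx_+$ is finite. So the new instance is regular, and hence admissible. Pinsker's inequality shows that $x^t_+$ (for $t\ge T$) and $\barx_+$ are within $O(\sqrt\eta)$ of $Y(1)$. Together with~\eqref{eq:track}, this proves (c) for large $K$ and small $w$, with $s_t:=\min\{1,\max_{k\le t}\lambda^k/\blam\}$ for $t>1/\varepsilon$.

For (b), discard the new voxels from the divergence to get $D(x_+,\barx_+)\ge D(x,Y(1))-O(\sqrt\eta)$ for all $x_+\in\calX^*_+$. Combining this with~\eqref{eq:freeze},~\eqref{eq:pyth} and~\eqref{eq:desc}, we obtain
\[
D(x_+,\barx_+)=h(x_V)-\ip{\alpha+\blam d}{x_V}+R(x)+\mbox{const}+O(\sqrt\eta).
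\]
This is (b) for large $K$. \qed

\section{Uniqueness and the Distance to $\calX^*$}\label{sec:dist}

The iterates in Theorem~\ref{thm:univ} wander along a large optimal set. We now show that the method can also fail when the data determine the image.

\begin{theorem}\label{thm:unique}
For every $\varepsilon>0$ there are a countable instance of~\eqref{eq:P} with exact data and a unique optimal solution $x^*$, and a positive $x^0$ with $\sup_ix^*_i/x^0_i<\infty$, such that
\[
\norm{x^t-x^*}_1\ge2-\varepsilon,\qquad\forall\,t\ge0.
\]
\end{theorem}

We will pass almost all the mass along a chain of voxels on which $x^*$ vanishes, and make each of them lossy after the mass has left. The next lemma handles the second operation.

\begin{lemma}\label{lem:leak}
Consider a regular instance and $Z\subseteq L$. Suppose that $\calF:=\{x\in\calX^*:x_Z=0\}$ contains a point that is positive on $L\setminus Z$, and let $x'$ minimize $D(\cdot,\barx)$ on $\calF$. For every $\varepsilon>0$ there is $S>0$ such that the following holds for all small $w>0$. Multiplying the columns in $Z$ by $1-w$ gives a regular instance with optimal set $\calF$ and
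\[
|D(x,\barx_+)-D(x,\barx)+D(x',\barx)|\le\var\varepsilon,\qquad\forall\,x\in\calF.
\]
Moreover, Proposition~\ref{prop:move}(c) holds with $Y(s):=X(-sS\one_Z)$, and $D(Y(s),\barx)\le D(x',\barx)$.
\end{lemma}

\begin{proof}
The new optimal set is $\calF$ by~\eqref{eq:delta}. Comparing with $x'$ in the definition of $X$ proves the last inequality, and shows that $X(-S\one_Z)\to x'$ as $S\to\infty$. As in~\eqref{eq:pyth}, $x'$ is positive on $L\setminus Z$ and $D(x,x')=D(x,\barx)-D(x',\barx)$ on $\calF$.

Multiply the $Z$-coordinates of the new iterates by $1-w$. The resulting sequence $\tx^t$ obeys the recursion in Lemma~\ref{lem:slow}, with $\xi^t_i=-w\,\one_{i\in Z}\,g_i(\tx^t)$. By induction, that lemma applies up to $T:=\lceil S/w\rceil$ and gives $A\tx^t=Ax^t+o(1)$. Thus $g(\tx^t)$ is bounded, and $\Xi^t=-wt\one_Z+o(1)$ because $g_i(x^t)\to1$ on $L$. It follows that $D(x',x^T_+)$ is as small as we like, for large $S$ and then small $w$. By Lemma~\ref{lem:known}(i), so are $D(x',x_+^t)$ for $t\ge T$ and $D(x',\barx_+)$. The remaining claims follow, with $s_t:=\min\{1,wt/S\}$ for $t>1/\varepsilon$.
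\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Fix small $\zeta,r>0$ and positive numbers $r_k$ with $\sum_{k\ge0}r_k\le r$. Start with two voxels $V=\{0,1\}$, a single bin with $a_{00}=a_{01}=p_0=1$, $x^0=(\zeta,1-\zeta)$, $\alpha=\ln x^0$ and $R=0$. Throughout, $u^*$ is the coordinate vector $e_0$. We follow the quantity
\[
\Lambda:=D(u^*,\sm(\alpha))=-\ln\sm(\alpha)_0,
\]
which is initially $\ln(1/\zeta)$. Round $k=1,2,\dots$ begins with an admissible instance having $V=\{0,k\}$ and $|R|\le r_{k-1}$. It consists of three operations.

\emph{Split.} Add a visible voxel $k+1$ with the same column as voxel $0$, and transfer to it the fraction $r_k$ of $x^0_0$. Leave $x^*$ unchanged. Every iterate is split in the same proportion, so the instance stays admissible. We get a description by replacing $\alpha_0$ with the pair $\alpha_0+\ln(1-r_k)$, $\alpha_0+\ln r_k$, and evaluating $R$ after merging the two voxels. This changes $\Lambda$ and all iterates by $O(r_k)$.

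\emph{Move.} For a large $M$, let $\pi(s):=\alpha+sM(e_{k+1}-e_k)+\sigma(s)e_0$, where $\sigma(s)$ is defined by $\Phi(\pi(s))=\Phi(\alpha)-r_ks$. We have $\partial_\sigma\Phi=U_0-1<0$, and by~\eqref{eq:close} the range of $\Phi$ in $\sigma$ contains $(r,\infty)$. Since $\Lambda$ stays close to $\ln(1/\zeta)$, as checked below, $\sigma$ exists and is smooth. Choose $M$ with $\sm(\pi(1))_k\le r_k$, and apply Proposition~\ref{prop:move} with accuracy at most $r_k/2$. By~\eqref{eq:close}, $-\ln\sm(\pi(s))_0$ varies by $O(r_{k-1}+r_k)$ along the path.

\emph{Discard.} Let $Z$ consist of voxel $k$ and the voxels of types $z_1,z_2$ created in round $k-1$, and put $V:=\{0,k+1\}$. Bins from earlier rounds cannot distinguish voxels $0$ and $k+1$. So by~\eqref{eq:lift}, the face $\calF$ maps onto $\Delta_V$, contains $x^*$, and contains a point positive on $L\setminus Z$. Apply Lemma~\ref{lem:leak} with $w$ and the accuracy at most $r_k/2$. The result is admissible. We get a description by deleting $\alpha_k$, which changes $\Lambda$ by $O(r_k)$, and altering $R$ on $\calF$ by at most $r_k/2$. By~\eqref{eq:close}, $D(x',\barx)=O(r_{k-1}+r_k)$, so the path $Y$ of this operation stays within $O(\sqrt r)$ of its starting point.

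On $\calF$, after merging voxels $0$ and $k+1$, all coordinates that existed before round $k$ agree with $x^*$, again by~\eqref{eq:lift}. The remainder inherited from earlier rounds is therefore constant, and we drop it. This leaves $|R|\le r_k$, as required for the next round. Each round changes $\Lambda$ by $O(r_{k-1}+r_k)$, with an absolute constant. Hence $\Lambda=\ln(1/\zeta)+O(r)$ at all stages. By~\eqref{eq:close}, coordinate $0$ is at most $\zeta+O(\sqrt r)$ along every path $Y$ that we use.

Choose the accuracies so that each move or discard begins after the previous one has ended, and pass to the limit by Lemma~\ref{lem:limit}. Summing the bounds (c) as in the proof of Theorem~\ref{thm:univ}, we get $x^t_0\le\zeta+O(\sqrt r)$ for all $t$. On the other hand, $x^*_0=1$ and all total masses are $1+O(r)$. After normalization, $\norm{x^t-x^*}_1\ge2-2\zeta-O(\sqrt r)$. The ratio $x^*_i/x^0_i$ is bounded, because before normalization $x^0_0=\zeta\prod_{k\ge1}(1-r_k)>0$ and $x^*\le x^0$ on all other voxels.

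It remains to prove uniqueness. In the limiting instance, the only lossless voxels are voxel $0$ and those of types $v$ and $q$. An optimal solution vanishes on all other voxels. The base bin then determines its coordinate $0$, and bins 2 and 5 in each copy of Table~\ref{tab} determine $v$ and $q$.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:slow}}\label{app}

Here $c,C>0$ depend only on the instance and on $B$. The set $\{X(\Xi):\norm{\Xi}_\infty\le B^2\}$ is compact, and its points are positive on $L$. On this set $g_i=1$ for $i\in L$, and $g_i$ is the $i$-th column sum, which is less than one, for $i\notin L$. So the set has a compact neighborhood $\calN$ in the nonnegative orthant on which
\[
Ax\ge c\one,\qquad x_i\ge c\ \mbox{ and }\ |g_i(x)-1|\le1/2\quad(i\in L),\qquad g_i(x)\le1-c\quad(i\notin L).
\]
By~\eqref{eq:delta}, on $\calN$ we have $\norm{\rho(x)-\one}_\infty\le C\sqrt{\delta(x)}$ and $\sum_{i\notin L}x_i\le C\delta(x)$.

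Let $x\in\calN$, and let $\hat x$ be a nearest point of $\calX^*$. Convexity and Lemma~\ref{lem:known}(iv) give
\[
\delta(x)\le\ip{\one-g(x)}{x-\hat x}\le C\norm{(g(x)-\one)_L}_2\sqrt{\delta(x)}+\textstyle\sum_{i\notin L}x_i.
\]
Since $D(\calM x,x)=\sum_ix_i(g_i\ln g_i-g_i+1)$, it follows that
\[
\delta(x)\le C\Big(\norm{(g(x)-\one)_L}_2^2+\textstyle\sum_{i\notin L}x_i\Big)\le C'D(\calM x,x).
\]
Lemma~\ref{lem:known}(ii) now yields $\delta(\calM x)\le(1-c)\delta(x)$ and $\norm{\calM x-x}_1\le C\sqrt{\delta(x)}$. The unperturbed iterates eventually lie in $\calN$, so they converge geometrically.

For the perturbed iterates, write $\delta_t:=\delta(\tx^t)$. If $\tx^t\in\calN$, then expanding $\delta$ at $\calM\tx^t$ gives
\begin{equation}
\delta_{t+1}\le(1-c)\delta_t+Cw\sqrt{\delta_t}+Cw^2\le(1-c/2)\delta_t+C'w^2. \label{eq:contract}
\end{equation}
Moreover, for $i\in L$,
\begin{equation}
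\ln\tx^{t+1}_i-\ln\tx^t_i=\big(A^\top(\rho(\tx^t)-\one)\big)_i+\xi^t_i+O(\delta_t+w^2). \label{eq:log}
\end{equation}

Fix a small $\nu>0$, and choose $t_0$ such that $\norm{x^t-\barx}_1\le\nu$ and $\delta(x^t)\le\nu$ for all $t\ge t_0$. For $t\le t_0$, the lemma holds by continuity when $w$ is small. In the same way, $\tx^{t_0}=\barx+O(\nu)$, $\delta_{t_0}=O(\nu)$ and $\Xi^{t_0}=O(\nu)$. We also take $w\le\nu$.

Let $t_0<t\le T$, and suppose that $\tx^{t_0},\dots,\tx^{t-1}\in\calN$. Then $\tx^t$ is bounded, and bounded away from zero on $L$. Summing~\eqref{eq:contract} gives $\sum_{k=t_0}^t\delta_k=O(\nu+Tw^2)=O(\nu)$. Summing~\eqref{eq:log} and using~\eqref{eq:foc}, we see that $(\ln\tx^t-\ln X(\Xi^t))_L$ is within $O(\nu)$ of $(\ker A_L)^\perp$. By Lemma~\ref{lem:known}(iv), $(\tx^t-X(\Xi^t))_L$ is within $O(\sqrt\nu)$ of $\ker A_L$. Hence
\[
c\,\norm{(\tx^t-X(\Xi^t))_L}_2^2\le\sum_{i\in L}\big(\ln\tx^t_i-\ln X_i(\Xi^t)\big)\big(\tx^t_i-X_i(\Xi^t)\big)=O(\sqrt\nu).
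\]
The lossy coordinates of $\tx^t$ are $O(\nu)$, so $\norm{\tx^t-X(\Xi^t)}_1=O(\nu^{1/4})$. For small $\nu$ this puts $\tx^t$ in $\calN$, and by induction the estimate holds up to time $T$. Since $\norm{x^t-\barx}_1\le\nu$ for $t\ge t_0$, the lemma follows. \qed

\end{document}
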